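# Exact Minimax Power and Rigidity of High-Dimensional Quadratic Tests beyond the Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests of $\mathbb Eg(X)=0$ from $n$ i.i.d. observations, where $g$ is Hilbert-space valued and both $g$ and the law of $X$ may change with $n$. We assume spectral and fourth-moment conditions that make the diagonal-deleted quadratic statistic asymptotically normal, and a truncated exponential moment condition. For every such null law, a logistic Gaussian mixture of alternatives has a log likelihood ratio that is asymptotically linear in this statistic. The usual local power curve is therefore the exact minimax power over alternatives satisfying the same spectral and fourth-moment conditions, even among tests that know the null law. A self-normalized test attains it. Every test has asymptotically constant power over the mixing distribution, so a same-level test that reaches the curve on a nonvanishing fraction of directions merges with the quadratic test. When the alternatives are unrestricted, the curve is the minimax power at all strengths if and only if two explicit ratios vanish. In exponential families, under further tail conditions, a recentered score test maximizes average power against isotropic Gaussian weights, and a curvature index determines the cost of deleting the diagonal.

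## 1. Introduction

Many high-dimensional tests are one statistic applied to different features. To test $\mathbb Eg(X)=0$, they reject for large values of $\sum_{i<j}\langle g(X_i),g(X_j)\rangle$. The choice $g(x)=x$ gives the one-sample form of the mean test of Chen and Qin (2010). The choice $g(x)=xx'-I_p$ gives the covariance test of Chen, Zhang and Zhong (2010) and Cai and Ma (2013). Differences of kernel features give the maximum mean discrepancy (MMD) test of Gretton et al. (2012). When no eigenvalue of the feature covariance $\Omega$ dominates, the statistic is asymptotically normal under moment conditions (Hall, 1984; de Jong, 1987). Its local power is

$$
\beta^*(s)=\Phi(s-z_{1-\alpha}),\qquad s=\frac{n|\mathbb Eg(X)|^2}{\sqrt2\,\|\Omega\|_{\rm HS}}. \tag{1}
$$

The optimality of such curves has been established one model at a time. Ermakov (1991) and Ingster and Suslina (2003) treat Gaussian sequence models. Ermakov (1998, 2003) proves that chi-square and kernel density tests are asymptotically minimax for the distances they estimate, which is the criterion used here. Cutting, Paindaveine and Verdebout (2017) treat the Rayleigh test on high-dimensional spheres, and Kipnis (2026) discusses sharp constants in uniformity testing. For high-dimensional MMD tests, Ramdas et al. (2015) study optimality against mean shifts, and Gao and Shao (2023) derive studentized limits and power.

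Our starting point is Hansen, Ploberger and Tong (2026), henceforth HPT. For Gaussian data with $p/n\to\gamma$, they show that the corrected Frobenius test is asymptotically the Neyman–Pearson test against a Gaussian Orthogonal Ensemble (GOE) mixture. They also show that a competitor which is nowhere worse on the bulk of that mixture merges with it. Their likelihood calculation uses Gaussianity, orthogonal invariance and Marčenko–Pastur moments. It leaves open optimality under non-Gaussian nulls, the treatment of uncorrelated but dependent coordinates, and the possibility of trading power between regions of positive prior probability.

We ask: *what must be assumed about the null law and the features for (1) to be unimprovable?* Moment conditions are enough. The alternatives that show this have densities, relative to the null, proportional to

$$
\exp\{\sqrt\tau\,\xi\cdot g(x)-\tfrac12\tau|g(x)|^2\},\qquad \tau=\sqrt2s/n,
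$$

where $\xi$ is Gaussian and $\|\Omega\|_{\rm HS}=1$. The second term in the exponent is what removes the diagonal from the statistic.

The first contribution is a likelihood expansion for this mixture under a general null law (Theorem 1). We prove a finite-sample *lower* bound on the likelihood ratio and show that it converges to a lognormal variable of mean one. A likelihood ratio also has mean one, so the bound is asymptotically an equality. The argument needs neither a second moment of the likelihood ratio nor closeness of the individual alternatives to the null. It therefore applies when the number of moment conditions is of order $n^2$, as in HPT, or much larger.

The second contribution is the exact minimax power. Over alternatives that satisfy the conditions of the central limit theorem it equals (1), and a self-normalized test attains it without knowledge of the null law (Theorem 2). Over all alternatives it equals (1) at every strength if and only if

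$$
\frac{\|\Omega\|_{\rm op}}{\|\Omega\|_{\rm HS}}\to0\qquad\text{and}\qquad\frac{\sup_x|g(x)|^2}{n\|\Omega\|_{\rm HS}}\to0
$$

(Theorem 3).

The third contribution is rigidity without a noninferiority premise. The power of every test is asymptotically constant over the mixing distribution, so it cannot be reallocated between sets of positive prior probability (Theorem 4). Janssen (2000) and Kock and Preinerstorfer (2024) prove related limitations on power functions in Gaussian experiments.

The fourth contribution extends the best-average-power theorem of Wald (1943), with Gaussian weights, to exponential families of growing dimension (Theorem 5). Its conditions hold for the Gaussian covariance and Ising models whenever $p,n\to\infty$. Earlier work on such weights includes admissibility for a fixed kernel (Bierens and Ploberger, 1997) and average optimality at infinitesimal strength (Goeman, van de Geer and van Houwelingen, 2006).

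The construction combines known devices. The prior is a logistic Gaussian process (Leonard, 1978), normalized as in multiplicative chaos (Kahane, 1985). Tilting a prior to offset a normalizing constant goes back to Kiefer and Schwartz (1965), and our use of Jensen's inequality is the variational bound of Bayesian computation.

Section 2 defines the experiment, and Section 3 derives its likelihood. Sections 4 and 5 treat minimax power and rigidity, and Section 6 treats exponential families. Section 7 delimits the results. The supplementary material completes the proofs.

## 2. Dense alternatives and the quadratic statistic

Let $X_1,\dots,X_n$ be i.i.d. in a measurable space $\mathcal X$. Let $g$ be a measurable map from $\mathcal X$ to a real separable Hilbert space, and put $h(x,y)=\langle g(x),g(y)\rangle$. All objects may depend on $n$, and limits are taken as $n\to\infty$.

For a law $Q$ with $0<\mathbb E_Q|g|^2<\infty$, write

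$$
\mu_Q=\mathbb E_Qg,\qquad M_Q=\mathbb E_Q(g\otimes g),\qquad \sigma_Q=\|M_Q\|_{\rm HS},\qquad v_Q(x)=\mathbb E_Qh(x,X)^2 .
$$

Expectations of functions of $h$ are over two independent arguments, so $\mathbb E_Qh^2=\sigma_Q^2$. The strength and the regularity index of $Q$ are

$$
s_n(Q)=\frac{n|\mu_Q|^2}{\sqrt2\,\sigma_Q},\qquad
r_n(Q)=\frac{\|M_Q\|_{\rm op}}{\sigma_Q}+\frac{\mathbb E_Qh^4}{n^2\sigma_Q^4}+\frac{\mathbb E_Qv_Q^2}{n\sigma_Q^4}.
$$

Fix a null law $P$ of this kind with $\mu_P=0$. Expectations without a subscript are under $P$. Put $\Omega=M_P$ and $v=v_P$, and scale $g$ so that $\sigma_P=1$. Let $\lambda_j$ be the eigenvalues of $\Omega$ and $\lambda=\lambda_1$ the largest. Let $g_j$ be the coordinates of $g$ in an orthonormal eigenbasis, and set $B_n=\sup_x|g(x)|^2$.

With $h_{ij}=h(X_i,X_j)$, the statistic and its feasible version are

$$
U_n=\frac{\sqrt2}{n}\sum_{i<j}h_{ij},\qquad
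T_n=\frac{\sum_{i<j}h_{ij}}{(\sum_{i<j}h_{ij}^2)^{1/2}},
$$

where $0/0=0$. Fix $\alpha\in(0,1)$ and put $\varphi_n^*=1\{T_n>z_{1-\alpha}\}$. Tests $\varphi_n$ have *asymptotic level $\alpha$* if $\limsup\mathbb E\varphi_n\le\alpha$. This restricts their size at $P$ only.

### 2.1. Conditions on the null law

**Assumption 1 (Normal regime).** $r_n(P)\to0$.

**Assumption 2 (Truncated exponential moment).** There are sets $A=A_n$ with $nP(A^c)\to0$ such that, for every fixed $t>0$,

$$
\mathbb E\big[h^4e^{t|h|/n};A\times A\big]=o(n^2).
$$

Assumption 1 follows from Hall's conditions $\operatorname{tr}\Omega^4\to0$ and $\mathbb Eh^4=o(n)$. Assumption 2 adds a restriction only on values of $h$ that exceed $n$ times its standard deviation.

**Proposition 1 (Sufficient conditions).** *Both assumptions hold in each of the following cases.*

*(a) $\lambda\to0$ and $B_n=o(n)$.*

*(b) Assumption 1 holds, and $nP(|g|^2>Cn)\to0$ for some constant $C$.*

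*(c) $\lambda\to0$ and $g=\varrho g_0$. Here $\varrho$ is a scalar independent of $g_0$, with a fixed law, $\mathbb E\varrho^2=1$ and $\mathbb E\varrho^4<\infty$. The vector $g_0$ is centered, and $\|\langle g_0,e\rangle\|_{L^q}\le Cq\|\langle g_0,e\rangle\|_{L^2}$ for all $e$, all $q\ge2$ and a constant $C$.*

Case (c) places no restriction on the dimension relative to $n$. By Borell's inequality it covers $g(x)=x$ for centered log-concave data with $\lambda\to0$.

For correlation testing, take $g(x)\propto(x_kx_l)_{k<l\le p}$. By the Hanson–Wright inequality, case (c) covers $X=R\varepsilon$ whenever $p,n\to\infty$. Here $\varepsilon$ has independent, standardized, uniformly sub-Gaussian coordinates, and $R$ is an independent common scale with a fixed law and eight moments. The coordinates of $X$ are uncorrelated but dependent. Case (b) covers independent standardized coordinates with uniformly bounded $4+\eta$ moments when $p\asymp n$ (Section S.6).

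### 2.2. The dense mixture

Fix $s>0$ and put $a=\sqrt2s$ and $\tau=a/n$. Take $n$ so large that $a\lambda\le1/4$. Let $\Gamma$ be the law of a sequence $\xi$ of independent standard normal variables, and define

$$
f_\xi(x)=\exp\Big\{\sqrt\tau\sum_j\xi_jg_j(x)-\tfrac12\tau|g(x)|^2\Big\}.
$$

The series, written $\xi\cdot g(x)$, converges almost surely for each $x$. The Gaussian moment generating function gives

$$
\mathbb E_\Gamma\prod_{i=1}^kf_\xi(x_i)=\exp\Big\{\tau\sum_{i<j}h(x_i,x_j)\Big\}. \tag{2}
$$

Under the prior $\pi_n$, the $\xi_j$ are independent $N(0,(1-a\lambda_j)^{-1})$. Thus $d\pi_n/d\Gamma=e^{q(\xi)-J_n(a)}$, where

$$
q(\xi)=\frac a2\sum_j\lambda_j(\xi_j^2-1),\qquad
J_n(a)=-\frac12\sum_j\{\log(1-a\lambda_j)+a\lambda_j\}.
$$

Since $\sum_j\lambda_j^2=1$ and $\lambda\to0$, we have $J_n(a)\to a^2/4=s^2/2$. The second moment $e^{J_n(2a)-2J_n(a)}$ of the density is bounded, so $\pi_n$ is contiguous to $\Gamma$.

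We also allow a deterministic tilt $\rho=\rho_n:\mathcal X\to\mathbb R$ satisfying

$$
\mathbb E\rho=0,\qquad n\mathbb E\rho^2\to b^2<\infty,\qquad n\mathbb E|\rho|^3\to0. \tag{3}
$$

The principal case is $\rho=0$. For $k=2,4$, put $v_k(x)=\mathbb E[h(x,X)^ke^{\tau|h(x,X)|}1_A(X)]$. Section S.2 shows that, after removing from $A$ a further set of probability $o(1/n)$,

$$
\sup_A(v+v_2)=o(n),\qquad \sup_A|\rho|\le1. \tag{4}
$$

With this trimmed set, the alternatives, their mixture and its likelihood ratio are

$$
\frac{dQ_\xi}{dP}=\frac{f_\xi e^\rho1_A}{Z_\xi},\qquad Z_\xi=\int_Af_\xi e^\rho\,dP,\qquad
G_n=\int Q_\xi^n\,d\pi_n(\xi),\qquad L_n=\frac{dG_n}{dP^n}.
$$

## 3. Mixture likelihood and the power envelope

**Theorem 1 (Likelihood expansion).** *Suppose Assumptions 1 and 2 and condition (3) hold, and fix $s>0$.*

*(i) Under $P^n$,*

$$
\log L_n=sU_n+\sum_i\rho(X_i)-\tfrac12(s^2+b^2)+o_P(1),
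$$

*and $(U_n,\sum_i\rho(X_i))$ converges to a pair of independent $N(0,1)$ and $N(0,b^2)$ variables. In particular, $G_n$ is contiguous to $P^n$.*

*(ii) Tests of asymptotic level $\alpha$ satisfy $\limsup\mathbb E_{G_n}\varphi_n\le\beta^*(\sqrt{s^2+b^2})$. The upper-tail test of $sU_n+\sum_i\rho(X_i)$ attains the bound.*

*(iii) In $\pi_n$-probability, $s_n(Q_\xi)\to s$, $r_n(Q_\xi)\to0$ and $\|M_{Q_\xi}-\Omega\|_{\rm HS}\to0$.*

Part (iii) is proved in Section S.3. We give the steps for (i) and (ii) here, since they show why no symmetry of $P$ is needed.

*Step 1: shift the Gaussian prior.* Fix a sample in $A^n$, and put

$$
m=\sqrt\tau\sum_ig(X_i),\qquad \zeta(y)=\tau\sum_ih(y,X_i).
$$

Let $\Gamma_m$ be the translate of $\Gamma$ by $m$. The Cameron–Martin formula gives $\prod_if_\xi(X_i)=e^{sU_n}\,d\Gamma_m/d\Gamma$. Hence

$$
L_n=\exp\Big\{sU_n+\sum_i\rho(X_i)-J_n(a)\Big\}\;\mathbb E_{\Gamma_m}\exp\{q(\xi)-n\log Z_\xi\}. \tag{5}
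$$

*Step 2: bound the integral from below.* Under $\Gamma_m$, the mean of $q$ is $\frac a2\langle m,\Omega m\rangle=\frac n2\int\zeta^2dP$, and the mean of $f_\xi(y)$ is $e^{\zeta(y)}$. Use $\log Z\le Z-1$ and then Jensen's inequality. This gives the finite-sample bound

$$
L_n\ge\ell_n:=1_{A^n}\exp\Big\{sU_n+\sum_i\rho(X_i)-J_n(a)+\frac n2\int\zeta^2dP-n\Big(\int_Ae^{\zeta+\rho}dP-1\Big)\Big\}, \tag{6}
$$

with $\ell_n=0$ if the last integral is infinite. The factor $e^q$ in the prior was chosen to cancel the term of second order in $\zeta$.

*Step 3: expand the bound.* Put $w=\zeta+\rho$ and $\chi(w)=e^w-1-w-w^2/2$. Since $\int w\,dP=0$,

$$
\int_Ae^wdP-1\le-\int_{A^c}w\,dP+\frac12\int w^2dP+\int_A\chi(w)\,dP .
$$

On $A^n$, therefore,

$$
\log\ell_n\ge sU_n+\sum_i\rho(X_i)-J_n(a)-\frac n2\mathbb E\rho^2-n\int\zeta\rho\,dP+n\int_{A^c}w\,dP-n\int_A\chi(w)_+\,dP. \tag{7}
$$

Section S.2 shows that the last three terms are $o_P(1)$, and Section S.1 gives the joint normal limit. Let

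$$
\Lambda_n=\exp\Big\{sU_n+\sum_i\rho(X_i)-\tfrac12(s^2+b^2)\Big\}.
$$

As $P^n(A^n)\to1$, we obtain $\min(\ell_n,\Lambda_n)=\Lambda_n+o_P(1)$.

*Step 4: compare total masses.* The variable $\Lambda_n$ converges in law to a lognormal variable of mean one. Fatou's lemma gives $\liminf\mathbb E\min(\ell_n,\Lambda_n)\ge1$. But $\min(\ell_n,\Lambda_n)\le\ell_n\le L_n$ and $\mathbb EL_n=1$. It follows that

$$
\mathbb E|L_n-\ell_n|\to0,\qquad L_n=\Lambda_n+o_P(1). \tag{8}
$$

The limit is positive and has mean one, so $L_n$ is uniformly integrable and (i) follows.

For (ii), let $k$ be the $(1-\alpha)$ quantile of the lognormal limit. Then $\mathbb E\varphi_nL_n\le\mathbb E(L_n-k)_++k\,\mathbb E\varphi_n$, and the upper limit of the right side is at most $\beta^*(\sqrt{s^2+b^2})$. Le Cam's third lemma gives attainment. ∎

## 4. Feasible tests and exact minimax power

### 4.1. Regular alternatives

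For $s,\epsilon>0$, define

$$
\mathcal N_n(s,\epsilon)=\{Q\ll P:\ s_n(Q)\ge s,\ \ r_n(Q)\le\epsilon,\ \ \|M_Q-\Omega\|_{\rm HS}\le\epsilon\}.
$$

**Theorem 2 (Minimax power).** *(i) For every sequence $\epsilon_n\to0$,*

$$
\sup_{Q:\,r_n(Q)\le\epsilon_n}\big|\mathbb E_Q\varphi_n^*-\beta^*(s_n(Q))\big|\to0 .
$$

*(ii) Suppose $P$ satisfies Assumptions 1 and 2. If $\epsilon_n\to0$ slowly enough, then for every $s>0$ and all tests of asymptotic level $\alpha$,*

$$
\limsup_n\inf_{Q\in\mathcal N_n(s,\epsilon_n)}\mathbb E_Q\varphi_n\le\beta^*(s)=\lim_n\inf_{Q\in\mathcal N_n(s,\epsilon_n)}\mathbb E_Q\varphi_n^* .
$$

Part (i) is a uniform form of the familiar central limit theorem. It shows that $\varphi_n^*$ is valid over the composite null $\{\mu_Q=0,\ r_n(Q)\le\epsilon_n\}$, which includes the common-scale model of Section 2.1. The new assertion is (ii): knowing $P$ completely, and knowing that the alternative has nearly the same second moments, does not increase the minimax power.

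In a two-sample problem the alternatives must be product laws. The tilt $\rho$ allows this restriction.

**Corollary 1 (Two samples of equal size).** *Let $(P_0,g_0)$ be a null law and a centered, normalized feature map satisfying Proposition 1(a). Put $P=P_0\otimes P_0$ and $g(y,y')=\{g_0(y)-g_0(y')\}/\sqrt2$. Then Theorem 2(ii) holds with $\mathcal N_n$ restricted to product laws.*

Here $T_n$ is a studentized MMD statistic. It is unaffected by the centering and scale of $g_0$, so it can be computed without knowing $P_0$.

### 4.2. Unrestricted alternatives

Now let $Q$ range over all laws under which $g$ is integrable, and put

$$
\beta_n(s)=\sup_{\varphi:\,\mathbb E\varphi\le\alpha}\ \inf_{Q:\,n|\mu_Q|^2\ge\sqrt2s}\mathbb E_Q\varphi .
$$

**Theorem 3 (Necessary and sufficient conditions).** *Assume only that $\mathbb E|g|^2<\infty$, $\mu_P=0$ and $\sigma_P=1$. Then $\beta_n(s)\to\beta^*(s)$ for every $s>0$ if and only if*

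$$
\lambda\to0\qquad\text{and}\qquad B_n/n\to0.
$$

Under these conditions the value is attained, at asymptotic level $\alpha$, by adding one screen in the manner of Fan, Liao and Yao (2015). Let

$$
S_n=\binom n2^{-1}\sum_{i<j}\{h_{ij}^2-v(X_i)-v(X_j)+1\},\qquad \eta_n=(B_n/n)^{1/4}.
$$

The statistic $S_n$ is unbiased for $\|M_Q-\Omega\|_{\rm HS}^2$. The test rejects when $T_n>z_{1-\alpha}$ or $S_n>\eta_n^2/2$.

## 5. Pointwise optimality and rigidity

An optimal average does not by itself exclude gains in some directions that are paid for in others. In the present experiment, gains are confined to sets of vanishing prior probability. Write $\Pi_n(\xi)=\mathbb E_{Q_\xi}\varphi_n$.

**Theorem 4 (Rigidity).** *Suppose the conditions of Theorem 1 hold with $b=0$.*

*(i) For every sequence of tests, $\operatorname{var}_{\pi_n}\Pi_n\to0$.*

*(ii) If $\varphi_n$ has asymptotic level $\alpha$, then $\pi_n\{\Pi_n>\beta^*(s)+\epsilon\}\to0$ for every $\epsilon>0$.*

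*(iii) Suppose in addition that $\liminf\pi_n\{\Pi_n\ge\beta^*(s)-\epsilon\}>0$ for every $\epsilon>0$. Then $\mathbb E|\varphi_n-\varphi_n^*|\to0$, and the power difference of the two tests vanishes along every sequence contiguous to $P^n$.*

The proof uses the tightness of (6) again. Near equality in Jensen's inequality forces the posterior of $\xi$ to be close to $\Gamma_m$. The Efron–Stein inequality then shows that the $\Gamma_m$-mean of any bounded function of $\xi$ hardly depends on the data.

## 6. Exponential families and the cost of deleting the diagonal

Let $dP_\theta/dP\propto e^{\theta'u(x)}$, where $u\in\mathbb R^d$, $\mathbb Eu=0$, $\mathbb Euu'=I_d$ and $d\to\infty$. Set $P_\theta=P$ outside the natural parameter space, and take $g=d^{-1/4}u$. For a vector $c=c_n$, define

$$
D(x)=|u(x)|^2-d-c'u(x),\qquad \kappa_n^2=\frac{\mathbb ED^2}{2nd},\qquad
R_n=\frac{n|\bar u|^2-d-c'\bar u}{\sqrt{2d}},
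$$

where $\bar u$ is the sample mean. With $\nu=\sqrt2s/(n\sqrt d)$, consider the isotropic prior

$$
\theta\sim N\Big(-\frac\nu2c,\ \frac{\nu}{1-n\nu}I_d\Big). \tag{9}
$$

**Theorem 5 (Best average power).** *Fix $s>0$. Suppose Assumptions 1 and 2 hold and $\kappa_n\to\kappa<\infty$. With $\rho=\nu D/2$ and the sets $A$ of Assumption 2, suppose that*

*(a) $n\mathbb E[|\rho|^3\exp(|\rho|1_A)]\to0$;*

*(b) under (9), $\theta$ lies in the natural parameter space with probability tending to one, and $nP_\theta(A^c)\to0$ in probability.*

*Then the mixture of $P_\theta^n$ over (9) has log likelihood ratio*

$$
sR_n-\tfrac12s^2(1+\kappa^2)+o_P(1),\qquad R_n\Rightarrow N(0,1+\kappa^2).
$$

*The limiting average-power envelope is $\beta^*(s\sqrt{1+\kappa^2})$, and the upper-tail test of $R_n$ attains it. The test $\varphi_n^*$ has limiting average power $\beta^*(s)$. If $\kappa=0$, Theorem 4 holds with $P_\theta$ in place of $Q_\xi$.*

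For $c=0$, $R_n$ is Rao's score statistic, centered and scaled. The choice $c=\mathbb E|u|^2u$ minimizes $\kappa_n$. In that case $D$ is the component of the Laplacian of $\theta\mapsto dP_\theta/dP$ at zero that is orthogonal to the scores, so $\kappa_n$ is a normalized mean curvature of the family. Deleting the diagonal is costless exactly when $\kappa=0$. The following examples are verified in Section S.6.

*Gaussian covariances.* Take $P=N_p(0,I_p)$, $u=(xx'-I_p)/\sqrt2$ and the minimizing $c$. Under (9) the precision matrix is

$$
\{1+(p+1)\nu\}I_p-\{\nu/(1-n\nu)\}^{1/2}H,
$$

where $H$ is a GOE matrix with unit off-diagonal variance. This is the analogue of the HPT path with its quadratic term replaced by a scalar. Theorem 5 applies with $\kappa=0$ whenever $p,n\to\infty$.

*Ising models.* Take $P$ uniform on $\{-1,1\}^p$, $u=(x_kx_l)_{k<l}$ and $c=0$. The alternatives have independent Gaussian couplings. Theorem 5 again applies with $\kappa=0$ whenever $p,n\to\infty$.

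*Positive curvature.* Take $u=R\varepsilon$ and $c=0$, where $\varepsilon$ is uniform on $\{-1,1\}^d$ and $R$ is an independent bounded variable with a fixed law and $\mathbb ER^2=1$. If $d/n\to\gamma<\infty$, the theorem applies with $\kappa^2=\gamma\operatorname{var}(R^2)/2$.

## 7. Scope and limitations

The results concern i.i.d. observations, a fixed level and a fixed strength. No convergence rates are claimed, and features containing estimated parameters are not treated.

Optimality is relative to the distance $|\mu_Q|$, so it does not say which feature map should be used. The alternatives in Theorems 2–4 are nonparametric. A narrower family can permit more power, as Theorem 5 shows for average power when $\kappa>0$.

The conditions of Theorem 3 are necessary for its conclusion. We do not know how far Assumption 2 can be weakened in the other theorems.

---

## Supplementary material

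Constants $C$ may depend on $s$ and on constants in the assumptions, but not on $n$. We repeatedly use the Cauchy–Schwarz bound

$$
|\mathbb E(\psi g)|^2\le\lambda\,\mathbb E\psi^2,\qquad \psi\in L^2(P). \tag{S1}
$$

### S.1. Normal limits and proof of Theorem 2(i)

A sum of martingale differences is asymptotically normal if the Lindeberg condition holds and the summed conditional variances converge in probability to a constant (Hall and Heyde, 1980, Section 3.2).

*The centered case.* Write $U_n=\sum_jV_j$ with $V_j=(\sqrt2/n)\sum_{i<j}h_{ij}$. The conditional variances sum to

$$
\frac2{n^2}\sum_i(n-i)v(X_i)+\frac4{n^2}\sum_{i<k}(n-k)\langle g(X_i),\Omega g(X_k)\rangle .
$$

The first term has mean $1-1/n$ and variance at most $4\mathbb Ev^2/n$. The second has mean zero and variance at most $8\operatorname{tr}\Omega^4\le8\lambda^2$. Moreover,

$$
\sum_j\mathbb EV_j^4\le4\mathbb Eh^4/n^2+12\mathbb Ev^2/n\to0 .
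$$

Thus $U_n\Rightarrow N(0,1)$ under Assumption 1.

The conditional covariances of $V_j$ and $\rho(X_j)$ sum to $(\sqrt2/n)\sum_i(n-i)\langle g(X_i),\mathbb E(\rho g)\rangle$. By (S1), its second moment is at most $2n\lambda^2\mathbb E\rho^2\to0$. Condition (3) and the Cramér–Wold device give the joint limit in Theorem 1(i).

*General laws.* Let $r_n(Q)\to0$ along a sequence, and rescale so that $\sigma_Q=1$. Then $|\mu_Q|^2\le\|M_Q\|_{\rm op}\to0$. The covariance of $g-\mu_Q$ therefore has Hilbert–Schmidt norm tending to one and operator norm tending to zero. By Jensen's inequality, its kernel $\tilde h$ satisfies

$$
\mathbb E_Q\tilde h^4\le4^4\,\mathbb E_Qh^4,\qquad \mathbb E_Q\tilde h(x,X)^2\le2v_Q(x)+2 .
$$

The centered case applies to the corresponding statistic $\tilde U_n$. Now

$$
U_n=\tilde U_n+\frac{n-1}{n}\Big\{s_n(Q)+\sqrt2\sum_i\langle\mu_Q,g(X_i)-\mu_Q\rangle\Big\},
$$

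and the sum has variance at most $n|\mu_Q|^2\|M_Q\|_{\rm op}=o(s_n(Q))$. Hence $U_n=\tilde U_n+s_n(Q)+o_Q(1+s_n(Q))$.

The average of the $h_{ij}^2$ has mean one and variance at most $4\mathbb E_Qv_Q^2/n+4\mathbb E_Qh^4/n^2\to0$. So $T_n=U_n\{1+o_Q(1)\}$. Passing to subsequences on which $s_n(Q)$ converges in $[0,\infty]$ proves Theorem 2(i). ∎

### S.2. Trimming and the remainder in (7)

Splitting at $|h|=n$ gives $v_2\le e^av+v_4/n^2$, and Assumption 2 gives $\int_Av_4\,dP=o(n^2)$. For fixed $\epsilon>0$, Markov's inequality yields

$$
nP(A\cap\{v+v_2>\epsilon n\})\le\frac{C\,\mathbb Ev^2}{\epsilon^2n}+\frac{C\int_Av_4\,dP}{\epsilon n^2}\to0 .
$$

This remains true for some $\epsilon=\epsilon_n\to0$. Also $nP(|\rho|>1)\to0$ by (3). Removing these two sets can only decrease $v_2$ and $v_4$, so it achieves (4) and preserves Assumption 2. Since $\int_A(v+v_2)\,dP=O(1)$, we also have

$$
\int_A(v+v_2)^2dP=o(n). \tag{S2}
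$$

*The cross term and the truncation term.* We have $n\int\zeta\rho\,dP=a\sum_i\langle g(X_i),\mathbb E(\rho g)\rangle$. By (S1), its second moment is at most $a^2n\lambda^2\mathbb E\rho^2\to0$. Next, $\mathbb E\int\zeta^2dP=a^2/n$, so $n\int w^2dP=O_P(1)$ and

$$
n\Big|\int_{A^c}w\,dP\Big|\le\Big(n\int w^2dP\Big)^{1/2}\{nP(A^c)\}^{1/2}=o_P(1).
$$

*The nonlinear term.* If $w\le2$, then $\chi(w)_+\le|w|^3$. If $w>2$ at a point of $A$, then $\zeta>1$ there. Hence

$$
\chi(w)_+\le|w|^3+e\,\zeta^4e^\zeta\quad\text{on }A .
$$

We have $\mathbb E\int\zeta^4dP\le\tau^4(n\mathbb Eh^4+3n^2\mathbb Ev^2)=o(1/n)$. Cauchy–Schwarz gives $\mathbb E\int|\zeta|^3dP=o(1/n)$, and (3) then gives $n\,\mathbb E\int|w|^3dP\to0$.

Fix $y\in A$. Put $Y_i=\tau h(y,X_i)1_A(X_i)$, so that $\zeta(y)=\sum_iY_i$ on $A^n$. Put $t=\{v(y)+v_2(y)\}/n$. For large $n$, we have $t\le1$ uniformly in $y$, and $nP(A^c)\le1$. Since $\mathbb Eh(y,X)=0$,

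$$
|\mathbb EY_1|\le\tau\{v(y)P(A^c)\}^{1/2}\le\frac{a\sqrt t}n,\qquad
\mathbb EY_1^2e^{|Y_1|}\le\frac{a^2t}n,\qquad
\mathbb EY_1^4e^{|Y_1|}=\tau^4v_4(y).
$$

Thus $|\mathbb Ee^{Y_1}-1|$ and $|\mathbb EY_1e^{Y_1}|$ are at most $C\sqrt t/n$. Let $Y_i^*$ be i.i.d. with the law of $Y_1$ tilted by $e^{Y_1}$. Then

$$
\begin{aligned}
\mathbb E\Big[\Big(\sum_iY_i\Big)^4e^{\sum_iY_i}\Big]
&=(\mathbb Ee^{Y_1})^n\,\mathbb E\Big(\sum_iY_i^*\Big)^4\\
&\le C\{(n\mathbb EY_1^*)^4+(n\mathbb EY_1^{*2})^2+n\mathbb EY_1^{*4}\}\\
&\le C\{t^2+v_4(y)/n^3\}.
\end{aligned}
$$

By (S2) and Assumption 2, the integral of the last expression over $A$ is $o(1/n)$. Hence $n\int_A\chi(w)_+dP=o_P(1)$. ∎

### S.3. Proof of Theorem 1(iii)

By contiguity it suffices to work under $\Gamma$. Let $dP'=e^\rho1_A\,dP$ and $\psi=e^\rho1_A-1$. Then $P'\le eP$ and $\mathbb E\psi^2=O(1/n)$. For $\Omega'=\int g\otimes g\,dP'$, (S1) and Cauchy–Schwarz give

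$$
\Big|\int g\,dP'\Big|^2=o(1/n),\qquad
\|\Omega'-\Omega\|_{\rm HS}^2\le(\mathbb Eh^4)^{1/2}\,\mathbb E\psi^2\to0. \tag{S3}
$$

By Cauchy–Schwarz and Assumption 2, $N_n:=\mathbb E[|h|^3e^{\tau|h|};A\times A]=o(n)$. With integrals taken against $P'$ in each variable, (2) gives

$$
\begin{aligned}
\operatorname{var}_\Gamma Z_\xi&=\iint(e^{\tau h}-1)\le C\tau(1+N_n)\to0,\\
\mathbb E_\Gamma\Big\|\int(f_\xi-1)\,g\otimes g\Big\|_{\rm HS}^2&=\iint h^2(e^{\tau h}-1)\le C\tau N_n\to0,\\
\mathbb E_\Gamma\Big|\int(f_\xi-1-\sqrt\tau\,\xi\cdot g)\,g\Big|^2&=\iint h(e^{\tau h}-1-\tau h)\le C\tau^2N_n=o(1/n).
\end{aligned}
$$

Together with (S3), these show that $Z_\xi\to1$, $\|M_{Q_\xi}-\Omega\|_{\rm HS}\to0$ and $|\sqrt n\,\mu_{Q_\xi}-\sqrt a\,\Omega\xi|\to0$ in probability. The variable $|\Omega\xi|^2$ has mean one and variance at most $2\lambda^2$. Hence $s_n(Q_\xi)\to s$.

The first term of $r_n(Q_\xi)$ now vanishes. The second vanishes because

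$$
\mathbb E_\Gamma\big[Z_\xi^2\,\mathbb E_{Q_\xi}h^4\big]\le e^2\,\mathbb E[h^4e^{\tau h};A\times A]=o(n^2).
$$

For the third, put $K_1=h^2e^{\tau|h|}1_{A\times A}$ and $K_2=e^{\tau h}1\{h>n\}1_{A\times A}$. In $L^2(P\otimes P)$, Assumption 2 gives $\|K_1\|^2=o(n^2)$ and $\|K_2\|^2=o(n^{-2})$. Apply (2) to three points and split at $h_{23}=n$:

$$
\begin{aligned}
\mathbb E_\Gamma\big[Z_\xi^3\,\mathbb E_{Q_\xi}v_{Q_\xi}^2\big]
&\le e^3\,\mathbb E\big[h_{12}^2h_{13}^2e^{\tau(h_{12}+h_{13}+h_{23})};A^3\big]\\
&\le C\int_Av_2^2\,dP+C\|K_1\|^2\|K_2\|=o(n).
\end{aligned}
$$

The second term bounds the trace of a product of three Hilbert–Schmidt operators, and the last equality uses (S2). Markov's inequality gives $r_n(Q_\xi)\to0$. ∎

### S.4. Proofs for Section 4

**Proof of Theorem 2(ii).** Take $\rho=0$. For each rational strength $s'>0$, Theorem 1(iii) provides a null sequence that bounds $r_n(Q_\xi)$ and $\|M_{Q_\xi}-\Omega\|_{\rm HS}$ with probability tending to one. Countably many null sequences are eventually dominated by a single null sequence. Let $\epsilon_n\to0$ dominate that sequence.

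For rational $s'>s$, the prior of strength $s'$ then gives $\mathcal N_n(s,\epsilon_n)$ probability tending to one. By Theorem 1(ii),

$$
\limsup_n\inf_{Q\in\mathcal N_n(s,\epsilon_n)}\mathbb E_Q\varphi_n\le\limsup_n\mathbb E_{G_n}\varphi_n\le\beta^*(s').
$$

Let $s'\downarrow s$. Part (i) gives the level of $\varphi_n^*$ and the matching lower bound on its power. ∎

**Proof of Corollary 1.** The maps $g$ and $g_0$ have the same covariance, and $B_n=o(n)$. Take $\rho(y,y')=-\frac\tau2\langle g_0(y),g_0(y')\rangle$. Then $\mathbb E\rho=0$, $n\mathbb E\rho^2=n\tau^2/4\to0$ and $\sup|\rho|\to0$. Since $v\le\lambda B_n$ and $v_2\le e^{\tau B_n}v$, condition (4) holds with $A=\mathcal X$.

This $\rho$ cancels the cross term in $-\tau|g|^2/2$, so every $Q_\xi$ is a product law. The preceding proof applies, with $b=0$. ∎

**Proof of Theorem 3.** *Sufficiency.* Proposition 1(a) and Theorem 2(ii), applied at strengths decreasing to $s$, give $\limsup\beta_n(s)\le\beta^*(s)$.

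For arbitrary $Q$, put $\Delta=M_Q-\Omega$ and $\delta=\|\Delta\|_{\rm HS}$. The kernel of $S_n$ is the inner product of the features $g\otimes g-\Omega$. Hence $\mathbb E_QS_n=\delta^2$, and the Hoeffding decomposition gives

$$
\operatorname{var}_QS_n\le\frac4n\mathbb E_Q\langle g,\Delta g\rangle^2+\frac4{n^2}\mathbb E_Qh^4
\le4\eta_n^4\delta^2(1+\delta)+4\eta_n^8(1+\delta)^2 .
$$

Here we used $\mathbb E_Q\langle g,\Delta g\rangle^2\le B_n\operatorname{tr}(\Delta^2M_Q)$, $|h|\le B_n$ and $\sigma_Q\le1+\delta$.

By Chebyshev's inequality, the screen rejects with probability $O(\eta_n^4)$ under $P$. It rejects with probability $1-O(\eta_n^2)$, uniformly over laws with $\delta\ge\eta_n$.

If $\delta<\eta_n$, then

$$
|\sigma_Q-1|\le\eta_n,\qquad \|M_Q\|_{\rm op}\le\lambda+\eta_n,\qquad \mathbb E_Qh^4\le B_n^2\sigma_Q^2,\qquad v_Q\le B_n\|M_Q\|_{\rm op}.
$$

So $r_n(Q)\to0$ uniformly over these laws, and Theorem 2(i) applies. The screened test therefore has minimum power at least $\beta^*(s)-o(1)$. To meet the exact level constraint, use a nominal level $\alpha'<\alpha$ and let $\alpha'\uparrow\alpha$.

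*Necessity.* Suppose that along a subsequence there are points $x_n$ with $|g(x_n)|^2\ge c_0n$, where $c_0>0$. Let $Q=(1-t)P+t\,\delta_{x_n}$ with $nt^2|g(x_n)|^2=\sqrt2s$. Then $nt\le(\sqrt2s/c_0)^{1/2}$. Every level-$\alpha$ test has type II error at least

$$
(1-\alpha)(1-t)^n\ge(1-\alpha)\exp\{-(\sqrt2s/c_0)^{1/2}\}-o(1).
$$

For large $s$ this exceeds $1-\beta^*(s)=\exp\{-s^2/2+O(s)\}$. Hence $B_n=o(n)$ is necessary.

Now suppose $B_n=o(n)$ but $\lambda\ge c_0$ along a subsequence. Put $y=(\sqrt2s/n)^{1/2}g_1/\lambda$, so that $\sup|y|\to0$. The law $dQ=(1+y)\,dP$ has $n|\mu_Q|^2=\sqrt2s$, and

$$
\mathbb E(1+y)^{-1}=1+\{1+o(1)\}\frac{\sqrt2s}{n\lambda}.
$$

Cauchy–Schwarz gives $(1-\alpha)^2\le\mathbb E_Q(1-\varphi)\,\{\mathbb E(1+y)^{-1}\}^n$. The type II error is thus at least $(1-\alpha)^2e^{-\sqrt2s/c_0}-o(1)$, which again exceeds $1-\beta^*(s)$ for large $s$. ∎

### S.5. Proof of Theorem 4

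*Step 1: the posterior.* Let $p_n$ be the joint density of $(\xi,X_1,\dots,X_n)$ relative to $\Gamma\otimes P^n$, and put $p_n^0=\ell_n\,d\Gamma_m/d\Gamma$. On $\{\ell_n>0\}$, (5) and (6) give $p_n\ge p_n^0e^W$, where

$$
W=(q-\mathbb E_{\Gamma_m}q)-n(Z_\xi-\mathbb E_{\Gamma_m}Z_\xi).
$$

As $\mathbb E_{\Gamma_m}W=0$, we obtain $\int p_n^0(e^W-1-W)\le1-\mathbb E\ell_n$, which tends to zero by (8). The inequality $(1-e^t)_+^2\le2(e^t-1-t)$ then gives $\int(p_n^0-p_n)_+\to0$. Both total masses tend to one, so

$$
\int|p_n-p_n^0|\to0. \tag{S4}
$$

*Step 2: the influence of one observation.* On $L^2(A,P)$, the operator with kernel $e^{\tau h}-1$ has norm at most

$$
\vartheta_n:=\tau\lambda+\tau^2\,\mathbb E[h^4e^{2\tau|h|};A\times A]^{1/2}=o(1/n).
$$

This follows by separating $\tau h$ and bounding the rest in Hilbert–Schmidt norm.

Let $0\le\Psi\le1$ be a function of $\xi$. For bounded $\psi$ supported on a subset of $A$ where $|g|$ is bounded, Cauchy–Schwarz and (2) give

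$$
\Big|\int\psi(x)\,\mathbb E_\Gamma[\Psi(\xi)\{f_\xi(x)-1\}]\,dP(x)\Big|^2\le\vartheta_n\,\mathbb E\psi^2 .
$$

Such $\psi$ are dense in $L^2(A,P)$. By duality and the Cameron–Martin formula,

$$
\int_A\big\{\mathbb E_\Gamma\Psi(\xi+\sqrt\tau g(x))-\mathbb E_\Gamma\Psi(\xi)\big\}^2dP(x)\le\vartheta_n. \tag{S5}
$$

Define $F=\mathbb E_\Gamma\Psi(\xi+\sqrt\tau\sum_ig(X_i)1_A(X_i))$, which equals $\mathbb E_{\Gamma_m}\Psi$ on $A^n$. Apply (S5) to a translate of $\Psi$. It shows that the variance of $F$ given all observations but one is at most $\vartheta_n$. The Efron–Stein inequality gives $\operatorname{var}F\le n\vartheta_n\to0$, uniformly in $\Psi$.

*Step 3: constant power.* By (S4), (8) and the uniform integrability of $L_n$,

$$
\mathbb E_{\pi_n}(\Psi\Pi_n)=\mathbb E(\varphi_nL_nF)+o(1)=\mathbb E_{\pi_n}\Pi_n\cdot\mathbb EF+o(1),
$$

uniformly in $\Psi$ and $\varphi_n$. The test $\varphi_n\equiv1$ shows that $\mathbb EF=\mathbb E_{\pi_n}\Psi+o(1)$. Taking $\Psi=\Pi_n$ proves (i). Part (ii) follows from (i) and Theorem 1(ii).

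*Step 4: merging.* The premise of (iii), together with (i), gives $\liminf\mathbb E_{G_n}\varphi_n\ge\beta^*(s)$. Let $\varphi_n^\circ=1\{L_n>k\}$, with $k$ as in Section 3. Its size tends to $\alpha$ and its power to $\beta^*(s)$. Moreover,

$$
\mathbb E\big[|L_n-k|\,|\varphi_n^\circ-\varphi_n|\big]=\mathbb E_{G_n}(\varphi_n^\circ-\varphi_n)-k\,\mathbb E(\varphi_n^\circ-\varphi_n).
$$

The upper limit of the right side is at most zero, so both sides tend to zero. The limit law of $L_n$ has no atom at $k$, and hence $\mathbb E|\varphi_n^\circ-\varphi_n|\to0$.

Theorem 1(i) and $T_n-U_n=o_P(1)$ give $\mathbb E|\varphi_n^\circ-\varphi_n^*|\to0$. The assertion for contiguous sequences follows because tests are bounded. ∎

### S.6. Exponential families and verification of the conditions

**Proof of Theorem 5.** Here $\lambda_j=d^{-1/2}$ and $a\lambda_j=n\nu$. Under $\pi_n$, the vector $\theta=\sqrt\nu\,\xi-\nu c/2$ has law (9), and

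$$
\theta'u=\log f_\xi+\rho+\nu d/2 .
$$

We have $n\mathbb E\rho^2=s^2\kappa_n^2$. With (a), this gives (3) with $b=s\kappa$.

Let $A'\subset A$ be the trimmed set. For $\theta$ in the natural parameter space, $Q_\xi=P_\theta(\cdot\mid A')$. By (a),

$$
n\,\mathbb E_\Gamma\int_{A\setminus A'}f_\xi e^\rho dP\le e\,nP(A\setminus A')+n\,\mathbb E[|\rho|^3e^{|\rho|};A]\to0 .
$$

Since $Z_\xi\to1$, contiguity of $\pi_n$ gives $nP_\theta(A\setminus A')\to0$ in prior probability. With (b), the total variation distance between $P_\theta^n$ and $Q_\xi^n$ tends to zero in prior probability.

Theorem 1(i)–(ii) therefore transfers to the exponential family, and so does Theorem 4 when $\kappa=0$. Direct expansion gives $sU_n+\sum_i\rho(X_i)=sR_n$. The power of $\varphi_n^*$ follows from Le Cam's third lemma. ∎

**Proof of Proposition 1.** In case (b), take $A=\{|g|^2\le Cn\}$. The exponential factor is then bounded on $A\times A$. In case (a), $\mathbb Eh^4\le B_n^2$ and $\mathbb Ev^2\le\lambda B_n$, so (b) applies with $A=\mathcal X$.

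In case (c), let $h_0$ and $v_0$ correspond to $g_0$. Minkowski's inequality applied to $v_0=\sum_j\lambda_jg_{0j}^2$ gives $\mathbb Ev_0^4\le C$. Given its first argument, $h_0$ has $L^q$ norms at most $Cq\sqrt{v_0}$. Hence, for some $c_0>0$, the conditional mean of $h_0^4\exp(c_0|h_0|/\sqrt{v_0})$ is at most $Cv_0^2$. In particular $\mathbb Ev^2\le\mathbb Eh^4\le C$, and Assumption 1 holds.

The event $E=\{|\varrho|\le n^{1/4},\ v_0\le\sqrt n\}$ has probability $1-o(1/n)$. On $E\times E$, for large $n$,

$$
t|h|/n\le t|h_0|/\sqrt n\le c_0|h_0|/\sqrt{v_0}.
$$

So $\mathbb E[h^4e^{t|h|/n};E\times E]\le C$. If $E$ is not determined by $X$, take $A=\{x:\Pr(E\mid X=x)\ge1/2\}$. This changes the two bounds by factors of at most two and four. ∎

**Independent coordinates.** Let $g=d^{-1/4}(x_kx_l)_{k<l}$ with $d=\binom p2$ and $p\asymp n$. Then $\lambda=d^{-1/2}$. The kernel $h(x,y)$ is a multilinear quadratic form in the independent standardized variables $x_ky_k$, whose fourth moments are bounded. Hence $\mathbb Ev^2\le\mathbb Eh^4\le C$. Rosenthal's inequality gives $P(|x|^2>2p)\le Cp^{-1-\eta/4}$, and $|g|^2\le|x|^4/(2\sqrt d)$. Thus Proposition 1(b) applies.

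**The Gaussian example.** Put $d=p(p+1)/2$, $y=|x|^2-p$ and $Y=|y|/\sqrt p$. Using $\mathbb Ey^2=2p$ and $\mathbb Ey^3=8p$, we find

$$
c=\sqrt2(p+1)I_p,\qquad D=\tfrac12(y^2-4y-2p).
$$

Every moment of $Y$ is bounded uniformly in $p$. Hence $\kappa_n^2=O(1/n)$, and $|\rho|\le C(1+Y^2)/n$.

Take $A=\{|x|^2\le pn^{1/4}\}$, on which $v=|u|^2/d\le2\sqrt n$. Gaussian quadratic forms satisfy the moment bound in Proposition 1(c), whose proof verifies both assumptions with this $A$.

On $A$ we have $Y\le\sqrt p\,n^{1/4}$. For $t$ in this range, Bernstein's inequality gives $P(Y>t)\le2\exp(-c_0t^2n^{-1/4})$. Thus $\mathbb E\exp(2|\rho|1_A)$ is bounded, and Cauchy–Schwarz gives condition (a).

Finally, $p\nu=O(1/n)$ and $\|H\|_{\rm op}=O_P(\sqrt p)$. With prior probability tending to one, the precision matrix is at least $I_p/2$. Then $nP_\theta(A^c)\le n\Pr(\chi_p^2>pn^{1/4}/2)\to0$, which is (b).

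**The remaining examples.** In the Ising model, $D=0$ and $v\equiv1$. The Hanson–Wright inequality shows that Proposition 1(c) applies, with $A=\mathcal X$.

In the third example, $\lambda=d^{-1/2}$, $B_n=O(\sqrt d)=o(n)$, $D=d(R^2-1)$ and $\sup|\rho|=O(n^{-1/2})$. Proposition 1(a) applies, with $A=\mathcal X$.

In both examples (a) follows from the bound on $\rho$, and (b) holds because $u$ is bounded for each $n$. ∎
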